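# Compressed Sensing Shadow Tomography without a Sparsity Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed sensing shadow tomography (CSST) reconstructs the time series of $M$ weight-$w$ Pauli observables on $N$ timesteps from classical shadows taken at random times. The guarantee of Barreto and Lidar assumes that every series is $s$-sparse on a Fourier grid, and its cost is at least linear in $s$. We show that for Markovian dynamics the sparsity assumption can be dropped. The cost is then governed by the *clock capacity* $K$, the effective number of distinguishable states on the trajectory. A $d$-dimensional Lindbladian can have $d^2$ modes, but always $K\le d$. At any fixed accuracy and confidence, we prove that

$$\mathcal O\big(3^w\,(K+\log K\log N+\log M)\big)$$

shots suffice, whatever the frequencies, decay rates and Jordan structure. At root-mean-square error $\epsilon$ the leading term is $3^w(K+\log K\log N)/\epsilon^4$. We prove a matching lower bound for this term, valid even when the times are chosen adaptively. The optimal decoder is an exhaustive search, and a convex program comes within a logarithmic factor. For exactly sparse signals, the same measurements achieve $\mathcal O\big(3^w\epsilon^{-2}[s\log(eN/s)+\log(M/\delta)]\big)$ shots at failure probability $\delta$.

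## I. Introduction

Following a quantum system in time is expensive because each measurement consumes a fresh run of the device. Let $\rho_0,\dots,\rho_{N-1}$ be the states of $n$ qubits at equally spaced times, let $d=2^n$, and let $O_1,\dots,O_M$ be Pauli strings of weight at most $w$. The task is to estimate every signal

$$\mathbf s_i=\big(\operatorname{Tr}(O_i\rho_0),\dots,\operatorname{Tr}(O_i\rho_{N-1})\big)$$

to root-mean-square error (RMSE) $\epsilon$, with overall failure probability $\delta$. Neither the generator nor the initial state is known.

Barreto and Lidar [1] introduced CSST for this task. Their main theorem assumes that each $\mathbf s_i$ is exactly $s$-sparse in the discrete Fourier or cosine (DFT or DCT) basis. It uses $m=\mathcal O(s\log^2s\log N)$ timesteps and

$$\mathcal O\!\left(\frac{3^w}{\epsilon^2}\,s\log^2 s\,\log N\,\log\frac{mM}{\delta}\right)\tag{1}$$

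shots. As they point out, damped signals are rarely sparse on a grid. Their bound for such signals deteriorates with the number of modes, which can be as large as $d^2$.

Counting modes ignores two physical constraints: states are positive, and observables stay bounded under Heisenberg evolution. We show that these constraints force compressibility. The relevant parameter is the clock capacity

$$\operatorname{cap}(\rho)=\min\{\operatorname{Tr}\tau:\ \tau\ge\rho_j\text{ for all }0\le j<N\}.\tag{2}$$

For any Markovian trajectory with $\operatorname{cap}(\rho)\le K$, where $K\ge2$, our main result (Theorem III.2) gives

$$N_{\rm tot}=\mathcal O\!\left(3^w\left[\frac{K+\log K\log N}{\epsilon^4}+\frac{\log(2M/\delta)}{\epsilon^2}+\frac{\log^2K}{\epsilon^8}\right]\right).\tag{3}$$

The first term is necessary (Theorem IV.1). The second is the usual cost of shadows at a single time. The third is a remainder that does not depend on $N$.

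Equation (3) improves on mode counting in two ways. First, $K$ never exceeds the number of modes excited in the state, and it can be far smaller:

| Dynamics | Possible number of modes | Capacity |
|---|---|---|
| Any Lindbladian in dimension $d$ | $d^2$ | $\le d$ |
| Closed system with $r$ populated energy levels | $r^2-r+1$ | $\le r$ |
| Unital dynamics, all but $k$ qubits initially maximally mixed | exponential in $n$ | $\le2^k$ |

Second, $\log N$ multiplies only $\log K$. If the state has $s$ modes in total, the cost at fixed accuracy is of order $s+\log s\log N$, whereas the rate for general sparse signals is $s\log(eN/s)$.

The sparsity of a single observable can be smaller than $K$, so the theorem also covers the sparse case, where it improves Eq. (1) by logarithmic factors. That part is a standard statistical argument. The new content is the capacity bound and its optimality.

Section II discusses earlier work and the capacity. Section III proves the upper bounds, Section IV states the lower bound, and Section V concludes. Two longer proofs are in the appendices.

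## II. Background

For $f,g\in\mathbb R^N$ we write $\langle f,g\rangle=N^{-1}\sum_jf(j)g(j)$ and $\|f\|=\langle f,f\rangle^{1/2}$, so that $\|f-g\|$ is the RMSE. Logarithms are natural. The letters $C,c$ denote positive absolute constants, which may change between occurrences. On $\mathbb Z_P$, the symbol $\mathbb E$ is the uniform average, and $\hat g_k=\mathbb E_j\,g(j)e^{-2\pi ijk/P}$, also for matrix-valued $g$.

### A. Prior Work

#### 1. Shadow Tomography

A local classical shadow [2] measures each qubit in a uniformly random Pauli basis. For every Pauli string of weight at most $w$, one snapshot gives an unbiased estimator with second moment at most $3^w$. Our upper bounds use no other property of shadows. Shadows at several times have also been used for spectroscopy [3] and for polynomial interpolation of dynamics [4].

#### 2. Compressed Sensing in Quantum Tomography

Besides Ref. [1], the closest work is that of Schreiber, Eisert and Meyer [5]. They combine any tomography procedure with compressed sensing for states that are approximately sparse in a function basis. Both works use the restricted isometry property (RIP). For the DFT, Burstein, Iosevich and Krause [7] have since lowered the Haviv–Regev row count [6] to $\mathcal O(s\log(2s)\log(2eN/s))$, which removes one logarithm from Eq. (1). References [7, 8] also recover signals from a bound on their Fourier $\ell_1$ norm. These recovery theorems take compressibility as a hypothesis, and we derive it from the dynamics.

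#### 3. Real-Time Methods

Sums of $s$ exponentials can be estimated without a frequency grid or gap [9, 10]. Ostrovskii [10] allows arbitrary damping and comes within logarithmic factors of the sparse minimax rate $s\log(eN/s)$. The cost again grows at least linearly with the number of modes.

Wolf and Pérez-García [11] used the fact that the Hankel matrix of a quantum signal has rank at most $d^2$. Our starting point is closer to trace-norm dimension witnesses [12] and to the relation between trace-class Hankel operators and Fourier summability [13]. A complexity of order $d/\epsilon^2$ is known for learning a measurement from *known* states [14]. Here the states are unknown.

#### 4. Large Fourier Coefficients

Chang's lemma [15] shows that the large Fourier coefficients of a bounded probability density are additively structured. Almost-periodicity of convolutions [18] is a related phenomenon. We adapt the entropic proof of Chang's lemma [16] to quantum states, using the information argument behind random access codes [19]. We also use Lee's entropy approximation argument [17]. Our estimator uses the standard median-of-means method [20].

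### B. Signal model and clock capacity

We call a trajectory *Markovian* if $\rho_j=\Phi^j(\rho_0)$ for a quantum channel $\Phi$. This includes $\Phi=e^{\Delta t\mathcal L}$ for every time-independent Lindbladian $\mathcal L$.

Semidefinite duality for state discrimination [21] gives

$$\operatorname{cap}(\rho)=\max_{\{E_j\}}\sum_{j}\operatorname{Tr}(E_j\rho_j),\tag{4}$$

where the maximum is over POVMs. Thus $\operatorname{cap}(\rho)/N$ is the best probability of guessing a uniformly random timestep from one copy of the state.

**Lemma II.1.** *The capacity of a Markovian trajectory is at most each of the following:*

*(a) the dimension of any subspace supporting all $\rho_j$, and in particular $d$;*

*(b) the dimension of $\operatorname{span}\{\rho_j\}$;*

*(c) any $\kappa$ such that $\rho_0\le\kappa\sigma_*$ for some stationary state $\sigma_*$.*

*Proof.* For (a), take $\tau$ to be the projector onto the subspace. For (b), the matrix $[\operatorname{Tr}(E_j\rho_k)]_{j,k}$ is stochastic, so its eigenvalues have modulus at most one. Its trace is therefore at most its rank, which is at most $\dim\operatorname{span}\{\rho_j\}$. Now use Eq. (4). For (c), positivity of $\Phi$ gives $\rho_j\le\kappa\sigma_*$ for all $j$. ∎

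The last two rows of the table follow from (c). For the second row, take $\sigma_*$ to be $\rho_0$ dephased in energy and use the pinching inequality $\rho_0\le r\sigma_*$. For the third, take $\sigma_*=I/d$.

## III. Estimation via Shadow Tomography and Compressed Sensing

### A. Method overview

The protocol has three steps.

1. Draw $j_1,\dots,j_m$ independently and uniformly from $\{0,\dots,N-1\}$. Repetitions are allowed.
2. At each draw, take $3^w$ local shadow snapshots, so that $N_{\rm tot}=3^wm$.
3. For each observable, estimate the inner products of its signal with a fixed set of test vectors, and fit a signal to these estimates.

The decoder is given an upper bound $K\ge2$ on the capacity. The choice $K=d$ is always valid. We assume $N\ge2$ throughout.

### B. Local classical shadows at random timesteps

**Lemma III.1.** *Let $\Psi\subset\mathbb R^N$ be a finite set of vectors with $\|\psi\|\le1$, and let $0<\theta\le1$. If $m\ge C\theta^{-2}\log(2|\Psi|M/\delta)$, the data yield numbers $\beta_{i,\psi}$ such that, with probability at least $1-\delta$,*

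$$|\beta_{i,\psi}-\langle\mathbf s_i,\psi\rangle|\le\theta\qquad\text{for all }i\text{ and all }\psi\in\Psi .$$

*Proof.* Let $y_l$ be the average of the $3^w$ single-snapshot estimates of $O_i$ at draw $l$. Then $\mathbb E[y_l\mid j_l]=\mathbf s_i(j_l)$ and $\mathbb E[y_l^2\mid j_l]\le2$. The variables $y_l\psi(j_l)$ are therefore independent, with mean $\langle\mathbf s_i,\psi\rangle$ and variance at most $2$.

By Chebyshev's inequality, the mean of $\lceil8/\theta^2\rceil$ of them errs by more than $\theta$ with probability at most $1/4$. By Hoeffding's inequality, the median of $b$ such means does so with probability at most $e^{-b/8}$. A union bound over $i$ and $\psi$ finishes the proof. ∎

### C. Compressibility of Markovian signals

Split the time window into $\{0\}$ and the blocks

$$I_L=\{j:\ L\le j<\min(2L,N)\},$$

where $L$ runs over the powers of two $1,2,4,\dots$ that are smaller than $N$. We will use

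$$\sum_L\sqrt{L/N}<\frac1{1-2^{-1/2}}<\frac72 .\tag{5}$$

On each block, the signal is a convolution of the evolving observable with the evolving state. This gives one spectral envelope that serves all observables.

**Lemma III.2 (Spectral envelope).** *Consider a Markovian trajectory with capacity at most $K$, fix $L$, and put $P=2L$. There are numbers $q_k=q_{-k}$ for $k\in\mathbb Z_P$ and a function $\nu$ on $\mathbb Z_P$ with*

$$0\le\nu\le K,\qquad\mathbb E\nu=1,\qquad0\le q_k\le\hat\nu_k\le1,\qquad\sum_k\hat\nu_k\le K,\tag{6}$$

*such that the following holds. For every observable $-I\le O\le I$, the signal $\operatorname{Tr}(O\rho_j)$ agrees on $I_L$ with a real function $g$ on $\mathbb Z_P$ satisfying*

$$|\hat g_k|^2\le a_kq_k\qquad\text{for some }a_k\ge0\text{ with }\sum_ka_k\le2 .\tag{7}$$

*In particular, $\sum_k|\hat g_k|\le\sqrt{2K}$.*

*Proof.* For $0\le v<P$, set $X_v=\rho_v$ if $v<N$, and $X_v=\rho_0$ otherwise. Set $A_u=2(\Phi^\dagger)^u(O)$ for $0\le u<L$, and $A_u=0$ for $L\le u<P$. Since $\Phi^\dagger$ is positive and unital, $-2I\le A_u\le2I$. Define

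$$g(j)=\mathbb E_u\operatorname{Tr}(A_uX_{j-u}),\qquad\text{so that}\qquad\hat g_k=\operatorname{Tr}(\hat A_k\hat X_k).$$

If $j\in I_L$ and $0\le u<L$, then $1\le j-u\le j$, and so $\operatorname{Tr}(A_uX_{j-u})=2\operatorname{Tr}(O\rho_j)$. Hence $g$ agrees with the signal on $I_L$.

Let $\sigma=\mathbb E_vX_v$, and let $\tau$ attain the minimum in Eq. (2). Compress all operators to the support of $\sigma$. This leaves $g$ unchanged, preserves the inequalities $-2I\le A_u\le2I$, $X_v\le\tau$ and $\operatorname{Tr}\tau\le K$, and makes $\sigma$ invertible. Define

$$\|Y\|_\sigma^2=\tfrac12\operatorname{Tr}\big[\sigma(Y^\dagger Y+YY^\dagger)\big],\qquad q_k=\max_{Y\ne0}\frac{|\operatorname{Tr}(Y\hat X_k)|^2}{\|Y\|_\sigma^2}.\tag{8}$$

Taking adjoints shows that $q_{-k}=q_k$. Put $a_k=\|\hat A_k\|_\sigma^2$. Then $|\hat g_k|^2\le a_kq_k$, and Parseval's identity gives $\sum_ka_k=\mathbb E_u\operatorname{Tr}(\sigma A_u^2)\le2$. This proves Eq. (7).

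Next put

$$G_v=\sigma^{-1/4}X_v\sigma^{-1/4}\ge0,\qquad\nu(h)=\mathbb E_v\operatorname{Tr}(G_{v+h}G_v)\ge0 .$$

Physically, $\nu$ is the density of the timing error made by the pretty good measurement. We have $\hat\nu_k=\|\hat G_k\|_{\rm HS}^2\ge0$. Since $\hat G_0=\sigma^{1/2}$, it follows that $\mathbb E\nu=1$, and hence $\hat\nu_k\le1$. Using $X_v\le\tau$,

$$\nu(h)\le\sum_k\hat\nu_k=\nu(0)=\mathbb E_v\operatorname{Tr}(\sigma^{-1/2}X_v\sigma^{-1/2}X_v)\le\mathbb E_v\operatorname{Tr}(\sigma^{-1/2}X_v\sigma^{-1/2}\tau)=\operatorname{Tr}\tau\le K .$$

Finally, $\operatorname{Tr}(Y\hat X_k)=\operatorname{Tr}(\sigma^{1/4}Y\sigma^{1/4}\hat G_k)$. In an eigenbasis of $\sigma$,

$$\|\sigma^{1/4}Y\sigma^{1/4}\|_{\rm HS}^2=\sum_{a,b}\sqrt{\sigma_a\sigma_b}\,|Y_{ab}|^2\le\sum_{a,b}\frac{\sigma_a+\sigma_b}2|Y_{ab}|^2=\|Y\|_\sigma^2 .$$

Cauchy–Schwarz now gives $q_k\le\hat\nu_k$, which completes Eq. (6). It also gives $\sum_k|\hat g_k|\le(\sum_ka_k)^{1/2}(\sum_kq_k)^{1/2}\le\sqrt{2K}$. ∎

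The dominant frequencies form the symmetric set

$$E_\eta=\{k\in\mathbb Z_P:\ q_k\ge\eta\}.$$

By Eqs. (6) and (7),

$$|E_\eta|\le K/\eta,\qquad\sum_{k\notin E_\eta}|\hat g_k|^2\le2\eta .\tag{9}$$

The set $E_\eta$ is unknown, and listing its elements would cost $\log P$ per frequency. The next lemma, proved in Appendix A, gives a much shorter description.

**Lemma III.3 (Few frequency sets suffice).** *For $P,K\ge2$ and $\eta>0$, there is a family $\mathcal G$ of symmetric subsets of $\mathbb Z_P$, depending only on $P,K,\eta$, with the following properties. Every set $E_\eta$ arising from Eq. (8) is contained in a member of $\mathcal G$. Every member has at most $3K/\eta$ elements. Moreover,*

$$\log|\mathcal G|\le C\left[\frac{\log K\log P}\eta+\min\Big\{\frac K\eta,\frac{\log K}{\eta^2}\Big\}\min\Big\{\log P,\frac{\log K}\eta\Big\}\right].$$

To combine the blocks, define

$$\Xi=\min\Big\{K,\frac{\log K}{\epsilon^2}\Big\}\,\min\Big\{\log N,\frac{\log K}{\epsilon^2}\Big\}\ \le\ \frac{\log^2K}{\epsilon^4}.\tag{10}$$

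**Theorem III.1 (Compressibility).** *For $N,K\ge2$ and $0<\epsilon\le1$, there is a finite family $\mathcal V$ of subspaces of $\mathbb R^N$, depending only on $N,K,\epsilon$, with*

$$\max_{V\in\mathcal V}\dim V\le\frac{CK}{\epsilon^2},\qquad\log|\mathcal V|\le C\,\frac{\log K\log N+\Xi}{\epsilon^2},$$

*such that the following holds. For every Markovian trajectory with capacity at most $K$, there is one $V\in\mathcal V$ that lies within RMSE $\epsilon$ of the signal of every observable $-I\le O\le I$.*

*Proof.* Put $\eta_L=(\epsilon^2/16)\sqrt{N/L}$. Let $\mathcal G_L$ be the family from Lemma III.3 with $P=2L$ and $\eta=\eta_L$. For each choice of sets $\Gamma_L\in\mathcal G_L$, let $V$ consist of the vectors that are arbitrary at $j=0$ and that agree on each $I_L$ with a real function on $\mathbb Z_{2L}$ whose spectrum lies in $\Gamma_L$.

By Eq. (5), $\dim V\le1+\sum_L3K/\eta_L\le CK/\epsilon^2$. Lemma III.3 gives

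$$\log|\mathcal G_L|\le C\sqrt{L/N}\,\epsilon^{-2}(\log K\log N+\Xi),$$

and summing over $L$ bounds $\log|\mathcal V|$.

Given the trajectory, choose $\Gamma_L\supseteq E_{\eta_L}$ on each block and truncate the Fourier series of $g$ to $\Gamma_L$. The result is real because $\Gamma_L$ is symmetric. By Parseval's identity and Eq. (9), the squared RMSE is at most

$$\frac1N\sum_L2L\cdot2\eta_L=\frac{\epsilon^2}4\sum_L\sqrt{L/N}<\epsilon^2 .\qquad∎$$

### D. How large must $m$ be?

**Lemma III.4.** *Let $\mathcal V$ be a known finite family of subspaces of dimension at most $D$. Suppose that each $\mathbf s_i$ is within RMSE $\epsilon/9$ of some member. Then*

$$m\ge C\epsilon^{-2}\big(D+\log|\mathcal V|+\log(2M/\delta)\big)$$

*draws suffice to estimate all signals to RMSE $\epsilon$ with probability at least $1-\delta$.*

*Proof.* For each pair $V,V'\in\mathcal V$, take a $1/2$-net of the unit sphere of $V+V'$ with at most $5^{2D}$ points. Let $\Psi$ be the union of these nets. Then $\|h\|\le2\max_{\psi\in\Psi}|\langle h,\psi\rangle|$ for every $h\in V+V'$.

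Apply Lemma III.1 with $\theta=\epsilon/9$, and output

$$\widehat{\mathbf s}_i\in\arg\min_{h\in\bigcup\mathcal V}\ \max_{\psi\in\Psi}|\langle h,\psi\rangle-\beta_{i,\psi}| .$$

Let $h^\circ\in\bigcup\mathcal V$ be within $\theta$ of $\mathbf s_i$. On the event of Lemma III.1, the objective is at most $2\theta$ at $h^\circ$, and hence also at $\widehat{\mathbf s}_i$. So $|\langle\widehat{\mathbf s}_i-h^\circ,\psi\rangle|\le4\theta$ for all $\psi\in\Psi$. This gives $\|\widehat{\mathbf s}_i-h^\circ\|\le8\theta$ and $\|\widehat{\mathbf s}_i-\mathbf s_i\|\le9\theta$. ∎

### E. End-to-end guarantee, shot complexity, and shot reduction

**Theorem III.2 (End-to-end guarantee).** *Let $\epsilon,\delta\in(0,1)$, and let $O_1,\dots,O_M$ be Pauli strings of weight at most $w$. In each of the following cases, the protocol of Section III A achieves $\max_i\|\widehat{\mathbf s}_i-\mathbf s_i\|\le\epsilon$ with probability at least $1-\delta$.*

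*(a) The trajectory is Markovian with capacity at most $K$, and, with $\Xi$ as in Eq. (10),*

$$N_{\rm tot}\ge C\,3^w\left[\frac{K+\log K\log N+\Xi}{\epsilon^4}+\frac{\log(2M/\delta)}{\epsilon^2}\right].$$

*(b) Each $\mathbf s_i$ is $s$-sparse in a known orthonormal basis, where $1\le s\le N$, and*

$$N_{\rm tot}\ge C\,\frac{3^w}{\epsilon^2}\left[s\log\frac{eN}s+\log\frac{2M}\delta\right].$$

*Proof.* For (a), apply Lemma III.4 to the family of Theorem III.1 at accuracy $\epsilon/9$. For (b), the real vectors whose coefficients lie in a given set of $s$ indices form a subspace of dimension at most $s$. Apply Lemma III.4 to these subspaces, of which there are at most $\binom Ns\le(eN/s)^s$. ∎

Taking shadows at every timestep costs $\mathcal O(3^wN\epsilon^{-2}\log(NM/\delta))$ shots [1]. Since $\Xi\le K\log N$, part (a) reduces this budget by a factor $\widetilde\Omega(N\epsilon^2/K)$. With $K=d$, this holds for every Lindbladian and every initial state.

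### F. Reconstruction by $\ell_1$ methods

The decoder in Lemma III.4 searches over exponentially many subspaces. A convex program loses only a logarithmic factor.

Let $\Psi$ be the dictionary consisting of $\sqrt N\,\mathbf 1_{\{0\}}$ and the vectors

$$\sqrt{N/L}\;\mathbf 1_{I_L}(j)\cos(\pi kj/L),\qquad\sqrt{N/L}\;\mathbf 1_{I_L}(j)\sin(\pi kj/L),\qquad0\le k<2L .$$

It has at most $8N+1$ members, each of norm at most one. Write $\Psi z=\sum_\psi z_\psi\psi$.

**Theorem III.3 (Polynomial-time reconstruction).** *Consider a Markovian trajectory with capacity at most $K$, and let $N_{\rm tot}\ge C\,3^wK\epsilon^{-4}\log(2NM/\delta)$. Obtain $\beta_{i,\psi}$ from Lemma III.1 with $\theta=\epsilon^2/(32\sqrt K)$, and set*

$$\widehat{\mathbf s}_i=\Psi z^*,\qquad z^*\in\arg\min_{\|z\|_1\le8\sqrt K}\Big(\|\Psi z\|^2-2\sum_\psi z_\psi\beta_{i,\psi}\Big).$$

*Then $\max_i\|\widehat{\mathbf s}_i-\mathbf s_i\|\le\epsilon$ with probability at least $1-\delta$.*

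*Proof.* By Lemma III.2, the cosine and sine coefficients on each block have total absolute value at most $\sqrt2\cdot\sqrt{2K}$. By Eq. (5), $\mathbf s_i=\Psi z^\circ$ for some $z^\circ$ with $\|z^\circ\|_1\le1+7\sqrt K\le8\sqrt K$.

Put $e_\psi=\beta_{i,\psi}-\langle\mathbf s_i,\psi\rangle$. Up to an additive constant, the objective equals $\|\Psi z-\mathbf s_i\|^2-2\sum_\psi z_\psi e_\psi$. Comparing $z^*$ with $z^\circ$ on the event of Lemma III.1 gives

$$\|\widehat{\mathbf s}_i-\mathbf s_i\|^2\le2\|z^*-z^\circ\|_1\max_\psi|e_\psi|\le32\sqrt K\,\theta=\epsilon^2 .\qquad∎$$

The protocol of Ref. [1] takes more snapshots at fewer distinct times and decodes by quadratically constrained basis pursuit (QCBP). Its sparsity hypothesis can be removed with no change to the measurements or the decoder.

**Corollary III.1.** *Consider a Markovian trajectory with capacity at most $K$. Let $F$ be the unitary DFT or DCT-II, and let $P_\Omega$ select $m$ timesteps. Suppose that $\sqrt{N/m}\,P_\Omega F^\dagger$ has RIP constant $\delta_{2s}<4/\sqrt{41}$, and that all shadow estimates on $\Omega$ have error at most $\epsilon_{\rm ST}$. Then QCBP with noise radius $\sqrt N\epsilon_{\rm ST}$ satisfies*

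$$\|\widehat{\mathbf s}_i-\mathbf s_i\|\le C\,c_1\sqrt{K/s}\,\log^2N+c_2\,\epsilon_{\rm ST}$$

*for all $i$, where $c_1,c_2$ depend only on the RIP constant.*

*Proof.* Under these hypotheses, the QCBP stability theorem [22, Theorem 6.12] bounds the RMSE by $c_1\|F\mathbf s_i\|_1/\sqrt{sN}+c_2\epsilon_{\rm ST}$.

By Lemma III.2, $\mathbf s_i$ is a combination of vectors $\mathbf 1_I(j)e^{i\omega j}$, with $I$ an interval, whose coefficients have total absolute value $\mathcal O(\sqrt K\log N)$. Each entry of the transform of such a vector consists of at most two geometric sums with prefactor $\mathcal O(N^{-1/2})$. Each sum is bounded by $\min\{N,1/|\sin(\vartheta/2)|\}$, where $\vartheta$ runs over a grid of spacing $2\pi/N$ or $\pi/N$ as the entry varies. Summing over the entries gives $\ell_1$ norm $\mathcal O(\sqrt N\log N)$. Hence $\|F\mathbf s_i\|_1\le C\sqrt{NK}\log^2N$. ∎

Taking $s$ of order $K\epsilon^{-2}\log^4N$ shows that $\widetilde{\mathcal O}(K/\epsilon^2)$ distinct timesteps suffice.

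## IV. Optimality of the Shot Count

**Theorem IV.1 (Lower bound).** *There are absolute constants $c,\epsilon_0,K_0>0$ such that the following holds. Let $K\ge K_0$, $0<\epsilon\le\epsilon_0$, $N\ge K/\epsilon^2$ and $w\ge1$, and let $n$ be sufficiently large. Consider a protocol that uses at most $T$ copies of the states $\rho_j$, choosing each index $j$ classically and possibly adaptively. Suppose that, for every $n$-qubit Hamiltonian trajectory with capacity at most $K$, it estimates the signal of $Z_1\cdots Z_w$ to RMSE $\epsilon$ with probability at least $2/3$. Then*

$$T\ge c\,\frac{K+\log K\,\log(N\epsilon^2)}{\epsilon^4},$$

*even if arbitrary joint measurements are allowed. If each copy is measured by a local classical shadow, the bound holds with an additional factor $3^w$.*

The proof is in Appendix B.

When also $N\ge\epsilon^{-3}$, we have $\log(N\epsilon^2)\ge\frac13\log N$, so the lower bound matches the first term of Eq. (3). By Eq. (10), the remainder satisfies $\Xi=\mathcal O(K+\log K\log N)$ whenever any one of the following holds:

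- $\epsilon$ is fixed;
- $K$ is bounded;
- $K\ge\epsilon^{-4}\log^2K$;
- $\log N\ge\epsilon^{-4}\log K$.

In each of these regimes, the shot complexity of local shadows for one observable at constant confidence is

$$\Theta\big(3^w(K+\log K\log N)/\epsilon^4\big).$$

Outside them, the two bounds differ by a factor $\mathcal O(\min\{\log N,\epsilon^{-2}\})$.

The hard instances use many more than $\log_2K$ qubits. Theorem IV.1 therefore proves optimality in terms of $K$, and it does not settle the dependence on $\epsilon$ when $K$ is replaced by $d$.

## V. Conclusion

CSST does not need a sparsity hypothesis for Markovian dynamics. All signals of a trajectory with capacity $K$ lie within RMSE $\epsilon$ of one piecewise Fourier subspace of dimension $\mathcal O(K/\epsilon^2)$. Locating this subspace is cheaper than locating an arbitrary set of frequencies, and the leading term of the resulting shot count is optimal.

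The capacity bound saves shots when $K\ll N\epsilon^2$. A pure many-body state that becomes orthogonal to its past at every timestep has capacity $N$, and then only part (b) of Theorem III.2 can help.

Two questions remain. The first is whether $\Xi$ can be removed in every regime. The second is whether a polynomial-time decoder can attain $K+\log K\log N$ in place of $K\log N$.

## References

[1] J. Barreto and D. Lidar, *Compressed Sensing Shadow Tomography*, arXiv:2602.12518.

[2] H.-Y. Huang, R. Kueng, and J. Preskill, *Predicting many properties of a quantum system from very few measurements*, Nat. Phys. **16**, 1050 (2020).

[3] H. H. S. Chan, R. Meister, M. L. Goh, and B. Koczor, *Algorithmic shadow spectroscopy*, arXiv:2212.11036.

[4] Y. Zhan, A. Elben, H.-Y. Huang, and Y. Tong, *Learning conservation laws in unknown quantum dynamics*, arXiv:2309.00774.

[5] F. J. Schreiber, J. Eisert, and J. J. Meyer, *Tomography of parametrized quantum states*, arXiv:2407.12916.

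[6] I. Haviv and O. Regev, *The restricted isometry property of subsampled Fourier matrices*, in Geometric Aspects of Functional Analysis (Springer, 2017), p. 163.

[7] W. Burstein, A. Iosevich, and B. Krause, *Fourier ratio and restricted isometry via entropic descent*, arXiv:2609.22568.

[8] K. Aldaleh et al., *The Fourier ratio and complexity of signals*, arXiv:2511.19560.

[9] X. Chen, D. M. Kane, E. Price, and Z. Song, *Fourier-sparse interpolation without a frequency gap*, arXiv:1609.01361.

[10] D. M. Ostrovskii, *Near-optimal and tractable estimation under shift-invariance*, arXiv:2411.03383.

[11] M. M. Wolf and D. Pérez-García, *Assessing dimensions from evolution*, arXiv:0901.2542.

[12] J. I. de Vicente, *A general bound for the dimension of quantum behaviours in the prepare-and-measure scenario*, J. Phys. A **52**, 095304 (2019).

[13] V. V. Peller, *Hankel Operators and Their Applications* (Springer, 2003).

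[14] H.-C. Cheng, M.-H. Hsieh, and P.-C. Yeh, *The learnability of unknown quantum measurements*, Quantum Inf. Comput. **16**, 615 (2016).

[15] M.-C. Chang, *A polynomial bound in Freiman's theorem*, Duke Math. J. **113**, 399 (2002).

[16] R. Impagliazzo, C. Moore, and A. Russell, *An entropic proof of Chang's inequality*, SIAM J. Discrete Math. **28**, 173 (2014).

[17] J. R. Lee, *Covering the large spectrum and generalized Riesz products*, arXiv:1508.07109.

[18] E. Croot and O. Sisask, *A probabilistic technique for finding almost-periods of convolutions*, Geom. Funct. Anal. **20**, 1367 (2010).

[19] A. Nayak, *Optimal lower bounds for quantum automata and random access codes*, FOCS (1999).

[20] G. Lugosi and S. Mendelson, *Mean estimation and regression under heavy-tailed distributions: a survey*, Found. Comput. Math. **19**, 1145 (2019).

[21] R. König, R. Renner, and C. Schaffner, *The operational meaning of min- and max-entropy*, IEEE Trans. Inf. Theory **55**, 4337 (2009).

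[22] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing* (Birkhäuser, 2013).

[23] B. Green, *Some constructions in the inverse spectral theory of cyclic groups*, Combin. Probab. Comput. **12**, 127 (2003).

[24] E. Arias-Castro, E. J. Candès, and M. A. Davenport, *On the fundamental limits of adaptive sensing*, IEEE Trans. Inf. Theory **59**, 472 (2013).

## Appendix A: Counting the frequency sets

We prove Lemma III.3, using the notation from the proof of Lemma III.2. If $\eta>1$, then $E_\eta$ is empty and $\mathcal G=\{\emptyset\}$ works. Assume $\eta\le1$.

### 1. A Chang inequality for quantum states

A set $\Lambda\subseteq\mathbb Z_P$ is *dissociated* if no nontrivial combination of its elements with coefficients in $\{-1,0,1\}$ vanishes. We claim that every dissociated $\Lambda\subseteq E_\eta$ satisfies

$$|\Lambda|\le8\log K/\eta .\tag{A1}$$

Fix $k\in\Lambda$. Write a maximizer in Eq. (8) as $Y=Y_1+iY_2$ with $Y_1,Y_2$ Hermitian, so that $\|Y\|_\sigma^2=\operatorname{Tr}[\sigma(Y_1^2+Y_2^2)]$. Write $\hat X_k=\Delta_1-i\Delta_2$, where

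$$\Delta_1=\mathbb E_v\cos(2\pi kv/P)X_v,\qquad\Delta_2=\mathbb E_v\sin(2\pi kv/P)X_v .$$

Then $\eta\|Y\|_\sigma^2\le|\operatorname{Tr}(Y\hat X_k)|^2\le2\sum_{a,b}[\operatorname{Tr}(Y_a\Delta_b)]^2$. Hence there are a nonzero Hermitian $Y^{(k)}$ and a function $c_k$, equal to this cosine or this sine, such that

$$\big[\operatorname{Tr}(Y^{(k)}\Delta^{(k)})\big]^2\ge\frac\eta4\operatorname{Tr}\big[\sigma(Y^{(k)})^2\big],\qquad\Delta^{(k)}=\mathbb E_v\,c_k(v)X_v .\tag{A2}$$

Draw $v$ uniformly and prepare a register $\mathsf B$ in the state $X_v$. Given $v$, draw independent signs $z_k$ with means $c_k(v)$, for $k\in\Lambda$. By dissociativity, $\mathbb E_v\prod_{k\in\Lambda'}c_k(v)=0$ for every nonempty $\Lambda'\subseteq\Lambda$. So, unconditionally, the $z_k$ are independent and uniform. Given $z_k$ alone, the state of $\mathsf B$ is $\sigma+z_k\Delta^{(k)}$.

Measure $Y^{(k)}$ on this state. The eigenvalue $y$ occurs with probability $p_y+z_kr_y$, where $p_y$ and $r_y$ are the traces of its spectral projector against $\sigma$ and $\Delta^{(k)}$. Cauchy–Schwarz and Eq. (A2) give $\sum_yr_y^2/p_y\ge\eta/4$. The mutual information between $z_k$ and the outcome is $\sum_yp_y\chi(r_y/p_y)$, where

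$$\chi(x)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big]\ge x^2/2 .$$

Therefore $I(z_k:\mathsf B)\ge\eta/8$. Independence of the $z_k$, the chain rule and data processing now give

$$\frac\eta8|\Lambda|\le\sum_kI(z_k:\mathsf B)\le I(z:\mathsf B)\le I(v:\mathsf B)\le\mathbb E_v\,D\big(X_v\,\big\|\,\tau/\operatorname{Tr}\tau\big)\le\log K .$$

Here $D$ is the relative entropy, and the last step uses $X_v\le\tau$ and operator monotonicity of the logarithm. This proves Eq. (A1).

Take $\Lambda$ to be a maximal dissociated subset of $E_\eta$, and let $W$ be the set of its $\{-1,0,1\}$-combinations. Then $W$ is symmetric, and it contains $E_\eta$ by maximality. By Eq. (A1), there are at most $(P+1)^{8\log K/\eta}$ possibilities for $W$. Since $|W|\le\min\{P,3^{|\Lambda|}\}$, each of them satisfies

$$\log(2|W|+1)\le C\min\{\log P,\ \eta^{-1}\log K\}.\tag{A3}$$

### 2. Locating the dominant frequencies inside $W$

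We give two ways to specify a symmetric set $\Gamma$ with $E_\eta\subseteq\Gamma\subseteq W$ and $|\Gamma|\le3K/\eta$.

The first is to list $E_\eta$ itself. There are at most $(|W|+1)^{K/\eta}$ lists.

The second follows Lee [17]. Put $\theta=\eta/3$ and $\phi_k(h)=\cos(2\pi kh/P)$, so that $\hat\nu_k=\mathbb E\,\nu\phi_k$. Start from the density $\mu=1$. As long as some $\phi\in\{\pm\phi_k:k\in W\}$ satisfies $\mathbb E(\nu-\mu)\phi>\theta$, replace $\mu$ by

$$\mu'=\mu e^{\theta\phi}\big/\mathbb E(\mu e^{\theta\phi}).$$

Hoeffding's lemma gives

$$D(\nu\|\mu')-D(\nu\|\mu)=-\theta\,\mathbb E\,\nu\phi+\log\mathbb E\,\mu e^{\theta\phi}\le-\theta\,\mathbb E(\nu-\mu)\phi+\frac{\theta^2}2<-\frac{\theta^2}2 .$$

Initially $D(\nu\|1)=\mathbb E\,\nu\log\nu\le\log K$, so the process stops after at most $18\log K/\eta^2$ steps. At that point, define

$$\Gamma=\{k\in W:\ \mathbb E\,\mu\phi_k\ge2\theta\}.$$

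This set is symmetric. If $k\in E_\eta$, then $\hat\nu_k\ge3\theta$, so $k\in\Gamma$. If $k\in\Gamma$, then $\hat\nu_k\ge\theta$, so Eq. (6) gives $|\Gamma|\le3K/\eta$. The set $\Gamma$ is determined by $W$ and the sequence of updates, and there are at most $(2|W|+1)^{18\log K/\eta^2}$ such sequences.

Use the first method if $K\le\log K/\eta$, and the second otherwise. Let $\mathcal G$ consist of all symmetric sets of size at most $3K/\eta$ that can be specified in this way, as $W$ ranges over its possibilities. The counts above and Eq. (A3) give the stated bound on $\log|\mathcal G|$. ∎

## Appendix B: Derivation of the lower bound

The hard signals are averages of about $\epsilon^{-2}$ components, each of capacity at most $K$. One family of components uses Riesz products, in the spirit of the examples showing that Chang's lemma is sharp [23]. Adaptivity is handled one component at a time, as in Ref. [24].

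### 1. Classical clocks

Call $f:\{0,1,2,\dots\}\to[-1,1]$ *$\kappa$-realizable* if there are a finite set $\mathcal X$, a permutation $\Pi$ of $\mathcal X$, a distribution $p$ on $\mathcal X$, and a readout $h:\mathcal X\to[-1,1]$ such that

$$f(j)=\sum_xp(x)h(\Pi^jx),\qquad\sum_x\max_jp(\Pi^{-j}x)\le\kappa .$$

We use four facts.

1. A product of a $\kappa$-realizable and a $\kappa'$-realizable function is $\kappa\kappa'$-realizable, by taking the product system. An average of $\kappa$-realizable functions is $\kappa$-realizable, by taking the disjoint union.
2. Every $L$-periodic function with values in $[-1,1]$ is $L$-realizable, by shifting a point mass around $\mathbb Z_L$.
3. Let $L\ge3$, and let $x\in\mathbb Z_L$ have distribution $p(x)=[1+\cos(2\pi x/L)]/L\le2/L$. For integer $\omega$, the mean of $\cos(2\pi(x+\omega j)/L)$ is $\frac12\cos(2\pi\omega j/L)$. This last function is therefore $2$-realizable.
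4. The readout can be taken to be $\pm1$-valued. Adjoin a static variable $\zeta$, uniform on $[-1,1]$, and read out $\operatorname{sign}(h(x)-\zeta)$. Only the position of $\zeta$ among the finitely many values of $h$ matters, so the state space stays finite and $\kappa$ is unchanged.

### 2. Two codebooks

We construct a power of two $L\le N\epsilon^2$ and a set $\mathcal C$ of $L$-periodic, $(K/2)$-realizable functions. Distinct members will have RMS distance at least $1/80$ over one period, and

$$\log|\mathcal C|\ge c\max\{K,\ \log K\log(N\epsilon^2)\}.\tag{B1}$$

It suffices to give one codebook for each term and take the larger. In this subsection, norms are RMS norms over one period.

*First term.* Let $L$ be the largest power of two not exceeding $K/2$. The Gilbert–Varshamov bound gives at least $e^{L/8}$ sign vectors of length $L$ with pairwise Hamming distance at least $L/4$. Their RMS distances are at least $1$, and they are realizable by fact 2.

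*Second term.* Let $L$ be the largest power of two not exceeding $N\epsilon^2$. Put $\ell=\lfloor\log_2(K/2)\rfloor$, so that $\ell\le\log_2L$. Greedy selection gives a Sidon set $\mathcal B\subseteq\{1,\dots,L/4\}$, meaning a set whose pairwise sums are distinct, with $|\mathcal B|\ge cL^{1/3}$.

By [22, Lemma 10.12], there are at least $(|\mathcal B|/(4\ell))^{\ell/2}$ subsets $A\subset\mathcal B$ of size $\ell$ whose pairwise intersections have size less than $\ell/2$. For $K\ge K_0$, the logarithm of this number is at least $c\log K\log(N\epsilon^2)$. With $a=1/8$, define

$$\varphi_A(j)=\tfrac12\operatorname{Im}\prod_{\omega\in A}\big(1+ib_\omega(j)\big),\qquad b_\omega(j)=\frac a{\sqrt\ell}\cos\frac{2\pi\omega j}L .$$

To realize $\varphi_A$, run $\ell$ independent clocks from fact 3, one for each $\omega\in A$, and use the readout

$$h(x)=\tfrac12\operatorname{Im}\prod_{\omega\in A}\Big(1+\frac{2ia}{\sqrt\ell}\cos\frac{2\pi x_\omega}L\Big),\qquad|h|\le\tfrac12e^{2a^2}\le1 .$$

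Thus $\varphi_A$ is $2^\ell$-realizable, and $2^\ell\le K/2$.

For the separation, put $\xi_A(j)=\ell^{-1/2}\sum_{\omega\in A}\cos(2\pi\omega j/L)$. Orthogonality of the cosines gives $\|\xi_A-\xi_{A'}\|^2\ge1/2$ for $A\ne A'$. By the Sidon property, $\omega_1+\omega_2\equiv\omega_3+\omega_4\pmod L$ has at most $2\ell^2$ solutions in $A$, so the mean of $\xi_A^4$ is at most $2$.

We have $\sum_\omega b_\omega=a\xi_A$, $\sum_\omega b_\omega^2\le a^2$ and $|1+ib-e^{ib}|\le b^2/2$. Replacing the factors one at a time gives

$$\Big|\prod_{\omega\in A}(1+ib_\omega)-e^{ia\xi_A}\Big|\le\tfrac12a^2e^{a^2/2}\le a^2 .$$

Together with $|\sin x-x|\le x^2/2$, this yields $\|2\varphi_A-a\xi_A\|\le a^2+a^2/\sqrt2\le2a^2$. Therefore

$$\|\varphi_A-\varphi_{A'}\|\ge\tfrac12\big(a/\sqrt2-4a^2\big)>1/80 .$$

### 3. The hard signals

Put $c_*=1/102400$, $c_0=c_*/8$ and $\epsilon_0=\sqrt{c_0}$. Let $J=\lfloor c_0/\epsilon^2\rfloor\ge1$ and $Q=2J+1$. Then $Q\le\epsilon^{-2}$, so $LQ\le N$. For $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_J)\in\mathcal C^J$, define

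$$f_{\boldsymbol\varphi}(j)=\frac1{2J}\sum_{r=1}^J\cos\Big(\frac{2\pi rj}Q\Big)\varphi_r(j).$$

By facts 1 and 3, this function is $K$-realizable. It also satisfies $|f_{\boldsymbol\varphi}|\le1/2$.

Since $Q$ is odd and $L$ is a power of two, the residues of $j$ modulo $Q$ and modulo $L$ are independent over one period of length $LQ$. The $J$ cosines are orthogonal, each with mean square $1/2$. Complete periods cover at least half of the window. Writing $d_{\rm H}$ for the Hamming distance on $\mathcal C^J$, we obtain

$$\|f_{\boldsymbol\varphi}-f_{\boldsymbol\varphi'}\|^2\ge\frac12\cdot\frac1{8J^2}\cdot\frac{d_{\rm H}(\boldsymbol\varphi,\boldsymbol\varphi')}{80^2}=\frac{c_*}{J^2}\,d_{\rm H}(\boldsymbol\varphi,\boldsymbol\varphi').\tag{B2}$$

### 4. A bound for coin flips

Suppose that a query at time $j$ returns, with probability $\alpha$, a random sign with mean $f_{\boldsymbol\varphi}(j)$, and otherwise returns an erasure. Suppose that $T$ adaptive queries achieve RMSE $\epsilon$ with probability at least $1/2$ when $\boldsymbol\varphi$ is uniform on $\mathcal C^J$.

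Round the estimate to the nearest hard signal. On success, the rounded signal is within $2\epsilon$ of the truth. By Eq. (B2), it then has at most $4\epsilon^2J^2/c_*\le J/2$ wrong components. Hence some fixed component $\varphi_r$ is identified with probability at least $1/4$. Fano's inequality gives

$$I(\varphi_r:\text{data})\ge\tfrac14\log|\mathcal C|-\log2 .$$

Changing only $\varphi_r$ changes the signal by at most $1/J$ at every time. The relative entropy between signs with means $x,x'\in[-\frac12,\frac12]$ is at most $(x-x')^2/(1-x'^2)\le\frac43(x-x')^2$. By the chain rule, the relative entropy between the two adaptive transcripts is at most $4\alpha T/(3J^2)$. Since the components are independent,

$$I(\varphi_r:\text{data})\le I(\varphi_r:\text{data}\mid\text{other components})\le\frac{4\alpha T}{3J^2}.$$

For $K\ge K_0$, it follows that

$$T\ge c\,J^2\log|\mathcal C|/\alpha .\tag{B3}$$

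### 5. Embedding into Hamiltonian dynamics

Take a realization $(\mathcal X,\Pi,p,h)$ of $f_{\boldsymbol\varphi}$ with $\pm1$-valued readout. We hide the clock variable behind random labels.

Let $R=6T^2$. Consider triples $(x,z,y)$ with $x\in\mathcal X$, $z\in\{0,1\}^{w-1}$ and $y\in\{1,\dots,R\}$. We may assume that $T$ is below the claimed bound. Then, for all sufficiently large $n$, we can choose a uniformly random injection $\iota$ from these triples to $\{0,1\}^{n-w}$. Encode each triple as the computational basis state

$$|x,z,y\rangle_{\rm enc}=|z,b\rangle\otimes|\iota(x,z,y)\rangle,$$

where the bit $b$ is chosen so that $Z_1\cdots Z_w$ has eigenvalue $h(x)$.

Let $\rho_0$ be the mixture of these states with $x\sim p$ and with $z,y$ uniform. Let $U$ map $|x,z,y\rangle_{\rm enc}$ to $|\Pi x,z,y\rangle_{\rm enc}$ and fix all other basis states. Being unitary, $U$ equals $e^{-iH\Delta t}$ for some Hamiltonian $H$. The resulting trajectory has signal $f_{\boldsymbol\varphi}$. Its capacity is at most $K$, as one sees by taking $\tau$ to be the entrywise maximum of the diagonal matrices $\rho_j$.

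Each copy given to the protocol can be viewed as a random encoded basis state with fresh $x,z,y$. Except with probability at most $T^2/R=1/6$, the $T$ values of $y$ are distinct. Conditioned on this event and averaged over $\iota$, the labels are uniformly random distinct strings, independent of the values of $x$ and $z$.

Each copy can then be simulated from the sign $h$ alone, by preparing

$$2^{-w}(I+hZ_1\cdots Z_w)$$

and appending a fresh random label. For a copy requested at time $j$, this sign has mean $f_{\boldsymbol\varphi}(j)$. So any protocol with success probability $2/3$, whatever measurements it performs, gives a coin protocol with $\alpha=1$ and success probability at least $1/2$.

For a local shadow, the outcome on the first $w$ qubits of the simulated state is uniform unless all $w$ of them are measured in the $Z$ basis. The simulator therefore needs the sign only with probability $\alpha=3^{-w}$.

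Equations (B1) and (B3), together with $J\ge c_0/(2\epsilon^2)$, now prove both statements of Theorem IV.1. ∎
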